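# A Tight Memory Lower Bound for Deterministic On-line Learning of a Rank-One Matrix from Exact Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed to match the loss bound of the Matrix Exponentiated Gradient (MEG) update. On noise-free data with symmetric $d\times d$ instances of spectral norm at most one, MEG makes $O(\varepsilon^{-2}\log d)$ errors of size $\varepsilon$. It stores a full matrix, even when the target has rank one and only $d$ parameters. We prove that no deterministic algorithm can avoid this cost. For $\varepsilon$ below a small absolute constant, a deterministic algorithm with at most $\frac1{96}d^2\log_2(1/\varepsilon)$ bits errs by at least $\varepsilon$ in each of $T$ trials, for any $T<\frac1{12}e^{\varepsilon d/20}$, on some sequence labelled exactly by a rank-one matrix. Its predictions may take any form and its computation is unrestricted. A rounded MEG update shows that the memory bound is tight up to a constant factor when $d$ is large and $\varepsilon\ge d^{-1/2}$.

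## 1 Introduction

Many learning algorithms replace a vector $u$ by a positive definite matrix that stands for $uu^\top$. The learning problem becomes convex, but the number of parameters is squared. The MEG update of Tsuda, Rätsch and Warmuth [19], which extends the Exponentiated Gradient (EG) update [7], shows what is gained. If the instances $X_t$ have spectral norm at most one and $y_t=\operatorname{tr}(UX_t)$ for a density matrix $U$, its total square loss is at most $2\ln d$. It therefore makes $O(\varepsilon^{-2}\log d)$ errors of size $\varepsilon$. Lower bounds on loss and errors in this model are studied in [1, 11].

Here we study whether the *memory* of the update can be improved. If $U$ is arbitrary, describing it already takes order $d^2$ bits. If $U=uu^\top$, then $O(d\log(1/\varepsilon))$ bits describe the target, and they also suffice to learn it by exhaustive search, with exponentially many errors. We show that a deterministic algorithm has essentially these two options only. At any fixed small accuracy, it needs a constant fraction of the memory of MEG or it makes $e^{\Omega(d)}$ errors.

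The closest earlier bounds that we know concern prediction with $d$ experts, which corresponds to diagonal matrices [18, 14, 20]. They are at most linear in $d$. The deterministic bound of Woodruff, Zhang and Zhou [20] is proportional to the loss of the best expert, so it vanishes on noise-free data. Raz [16] proved that learning parities takes quadratic memory or exponentially many examples. Trade-offs below quadratic memory are also known for real linear regression [17, 13] and for convex optimization and feasibility [10, 21]. These concern high accuracy, whereas our bound holds at constant accuracy. For linear gains and a sequence fixed in advance, randomized on-line PCA can achieve nearly optimal regret in linear memory [12]. We make no claim about algorithms with private randomness.

The main difficulty is that the labels must be exact. By the pigeonhole principle, a large set of instances leads to the same memory state. The algorithm may store an arbitrary hash of the instance, so this set may be totally disconnected. An instance whose label is almost right is of no use, because correcting it can change the state. We prove that any compact set of sufficient volume contains an instance with exactly the required label, for all but an exponentially small fraction of the targets we consider.

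## 2 Bounded Memory and Volume Radius

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. A *density matrix* is a symmetric positive semi-definite matrix of trace one. The von Neumann divergence is $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)$.

An *$m$-bit algorithm* has at most $2^m$ states and a fixed initial state $s_1$. In trial $t$ it receives a symmetric $X_t\in\mathbb R^{d\times d}$ with $\|X_t\|\le1$, predicts $\hat y_t$, receives the label $y_t$, and changes state:
$$\hat y_t=P_t(s_t,X_t),\qquad s_{t+1}=Q_t(s_t,X_t,y_t).$$
The maps $P_t$ and $Q_t$ are arbitrary Borel functions. Thus the algorithm is deterministic, knows $t$, and is charged only for what it keeps between trials. A sequence is *noise-free with target $U$* if $U$ is a density matrix and $y_t=\operatorname{tr}(UX_t)$ for all $t$. An *$\varepsilon$-mistake* is a trial with $|\hat y_t-y_t|\ge\varepsilon$.

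Let $B^N$ be the unit ball of $\mathbb R^N$ and $v_N$ its volume. The *volume radius* of $K\subset\mathbb R^N$ is $\operatorname{vr}(K)=(\operatorname{vol}K/v_N)^{1/N}$. We use the following classical facts [2, 3, 4].

- **(F1)** $(4/N)^{N/2}\le v_N\le(2\pi e/N)^{N/2}$.
- **(F2)** If $w$ is a uniform unit vector in $\mathbb R^N$, $N\ge3$, then $\Pr(|w_1|>t)\le2e^{-Nt^2/2}$, and $(w_1,\dots,w_{N-2})$ is uniform on $B^{N-2}$.
- **(F3)** An $n\times k$ matrix $G$ with independent standard normal entries has $\mathbb E\|G\|\le\sqrt n+\sqrt k$.
- **(F4)** (Santaló) An origin-symmetric convex body and its polar satisfy $\operatorname{vr}(K)\operatorname{vr}(K^\circ)\le1$.
- **(F5)** (Bernstein) If $g$ is entire of exponential type at most $\Omega$ and $|g|\le1$ on $\mathbb R$, then $|g^{(j)}|\le\Omega^j$ on $\mathbb R$.
- **(F6)** (Remez) If $R$ is a real polynomial of degree at most $N$ and $Z\subset[0,L]$ has measure at least $\kappa L>0$, then $\max_{[0,L]}|R|\le(4/\kappa)^N\sup_Z|R|$.

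We fix $c_1=2^{-458}$ and $c=2^{-16}c_1$. These constants are not optimized, and the results should be read asymptotically.

## 3 On-line Learning

### 3.1 Lower Bounds

Lemma 3.1 supplies the instance for one trial, and Theorem 3.2 assembles a whole sequence. The lemma is proved in Section 4.

**Lemma 3.1** *Let $n\ge28$, $k\ge1$ and $0<\rho<1$, and put $\gamma=c_1\rho^4/16$. Let $\mathcal A$ be a compact set of $n\times k$ matrices of norm at most one, with $\operatorname{vol}\mathcal A\ge(\rho^nv_n)^k$. Fix $y\in[-\gamma,\gamma]$. For independent uniform unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^k$,*
$$\Pr\big(\text{no }M\in\mathcal A\text{ has }a^\top Mb=y\big)\le2^{-k/2}+11e^{-\gamma^2n/10}.$$

**Theorem 3.2** *Let $k$ be an integer with $1\le k\le d/2$, and let*
$$\gamma=c\,2^{-8m/(kd)},\qquad 1\le T<\tfrac1{12}\min\big\{2^{k/2},\,e^{\gamma^2d/20}\big\}.\tag{1}$$
*For every $m$-bit algorithm there is a noise-free sequence of length $T$, with a target of rank one and instances of rank at most $2k$, on which every trial is a $\gamma$-mistake.*

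**Proof** Put $n=d-k\ge d/2$. Condition (1) forces $d\ge56$, so $n\ge28$. Let $\mathcal B$ be the set of $n\times k$ matrices of norm at most one. For $M\in\mathcal B$ and unit vectors $a\in\mathbb R^n$, $b\in\mathbb R^k$, define
$$X(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad u=\frac1{\sqrt2}\begin{pmatrix}a\\b\end{pmatrix}.$$
Then $X(M)$ has norm at most one and rank at most $2k$, and $\operatorname{tr}(uu^\top X(M))=a^\top Mb$.

By (F3) and Markov's inequality, $G/(4\sqrt n)$ lies in $\mathcal B$ with probability at least $1/2$. Its density is at most $(16n/2\pi)^{nk/2}$. Hence, by (F1),
$$\operatorname{vol}\mathcal B\ge\tfrac12(16e)^{-nk/2}v_n^k\ge\tfrac12\,7^{-nk}v_n^k.$$

We construct all states and labels before choosing the target. Suppose $s_t$ is given. For $M\in\mathcal B$, let $y(M)=\gamma$ if $P_t(s_t,X(M))\le0$, and $y(M)=-\gamma$ otherwise. The label $y(M)$ always causes a $\gamma$-mistake. Partition $\mathcal B$ according to the pair
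$$\big(y(M),\ Q_t(s_t,X(M),y(M))\big).$$
There are at most $2^{m+1}$ classes, all Borel. Take a class of largest volume and call its pair $(y_t,s_{t+1})$. Let $\mathcal A_t$ be a compact subset with at least half its volume. With $\rho=\frac18\,2^{-2m/(kd)}$,
$$\operatorname{vol}\mathcal A_t\ge2^{-m-3}\,7^{-nk}v_n^k\ge2^{-m}8^{-nk}v_n^k\ge(\rho^nv_n)^k,$$
where we used $nk\ge28$ and $n\ge d/2$. Note that $c_1\rho^4/16=\gamma$.

Now draw $a$ and $b$ at random. By Lemma 3.1, the probability that some $\mathcal A_t$, $t\le T$, contains no $M$ with $a^\top Mb=y_t$ is at most
$$T\big(2^{-k/2}+11e^{-\gamma^2d/20}\big)<1.$$
So there are $a$, $b$ and $M_t\in\mathcal A_t$ with $a^\top M_tb=y_t$ for all $t\le T$. The sequence $(X(M_t),y_t)$ is noise-free with target $uu^\top$. By induction the algorithm visits $s_1,\dots,s_T$ on it, and so makes a $\gamma$-mistake in every trial. ∎

### 3.2 MEG Update with Finite Precision

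For the matching upper bound we round the parameter matrix in a way that barely increases its divergence from any target.

**Lemma 3.3** *Let $0<\delta\le1$ and $D=d(d+1)/2$. There is a Borel map $W\mapsto[W]$ from positive definite density matrices to themselves, with at most $(1083/\delta)^D$ values, such that $\Delta(U,[W])\le\Delta(U,W)+\delta$ for every density matrix $U$.*

**Proof** Identify the symmetric matrices with $\mathbb R^D$ through the Frobenius inner product. Let $K$ be the unit ball of the spectral norm. Its polar $K^\circ$ is the unit ball of the trace norm. For a $d\times d$ Gaussian matrix $G$, the matrix $(G+G^\top)/2$ is a standard normal vector in $\mathbb R^D$. By (F3) it lies in $4\sqrt d\,K$ with probability at least $1/2$. Bounding its density and using (F1) gives
$$\operatorname{vr}(K)\ge\tfrac12\sqrt{D/(16ed)}\ge\sqrt d/19.$$
By (F4), $\operatorname{vr}(K^\circ)\le19/\sqrt d$.

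Take a maximal family of density matrices at pairwise spectral distance more than $\delta/d$. The translates of $\frac{\delta}{2d}K$ around them are disjoint and lie in $\frac32K^\circ$. So the family has at most $(3\cdot19^2/\delta)^D=(1083/\delta)^D$ members.

Let $W_0$ be the first member with $\|W_0-W\|\le\delta/d$, and set
$$[W]=\frac{W_0+\delta I/d}{1+\delta}\succeq\frac W{1+\delta}.$$
The logarithm is operator monotone, so $\log[W]\succeq\log W-\delta I$. ∎

The *rounded MEG update* starts from $W_1=I/d$, predicts $\hat y_t=\operatorname{tr}(W_tX_t)$, and sets
$$W_{t+1}=[W_t'],\qquad W_t'=\frac1{Z_t}\exp\big(\log W_t+(y_t-\hat y_t)X_t\big),$$
where $Z_t$ normalizes the trace. Before rounding, this is the update of [19] with learning rate $1/2$.

**Lemma 3.4** *Let $T\ge2$ and $0<\varepsilon\le1/2$. On noise-free sequences with a target of any rank:*

1. *$O(d^2\log T)$ bits suffice for total square loss at most $2\ln d+1$ over $T$ trials;*
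2. *$O(d^2\log(1/\varepsilon))$ bits suffice for at most $4\varepsilon^{-2}\ln d$ $\varepsilon$-mistakes over any number of trials.*

**Proof** We repeat the one-trial estimate of [19]. Put $g=y_t-\hat y_t$. The Golden–Thompson inequality and Hoeffding's lemma give
$$\ln Z_t\le\ln\operatorname{tr}(W_te^{gX_t})\le g\hat y_t+g^2/2.$$
Since $\Delta(U,W_t)-\Delta(U,W_t')=gy_t-\ln Z_t$, Lemma 3.3 yields
$$\Delta(U,W_t)-\Delta(U,W_{t+1})\ge\tfrac12(y_t-\hat y_t)^2-\delta.\tag{2}$$
The divergence is nonnegative and is initially at most $\ln d$. For the first claim, sum (2) with $\delta=1/(2T)$. For the second, take $\delta=\varepsilon^2/4$ and update only after $\varepsilon$-mistakes. ∎

**Corollary 3.5** *Consider deterministic algorithms on noise-free sequences with rank-one targets, and let $0<\varepsilon\le c^4$.*

1. *An algorithm with $m\le\frac1{96}d^2\log_2(1/\varepsilon)$ bits can be forced to make an $\varepsilon$-mistake in each of $T$ trials, for any $T<\frac1{12}e^{\varepsilon d/20}$.*
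2. *For large $d$ and $\varepsilon\ge d^{-1/2}$, the least memory that guarantees at most $4\varepsilon^{-2}\ln d$ $\varepsilon$-mistakes is $\Theta(d^2\log(1/\varepsilon))$. The same holds if $e^{\sqrt d/30}$ mistakes are allowed.*
3. *For large $d$ and $(\ln d)^2\le T\le d$, the least memory that guarantees total square loss at most $2\ln d+1$ over $T$ trials is $\Theta(d^2\log T)$.*

**Proof** We may assume $d\ge2$. Use Theorem 3.2 with $k=\lfloor d/2\rfloor\ge d/3$. Then $\gamma\ge c\,2^{-24m/d^2}$, and the minimum in (1) is its second term.

In the first claim, $\gamma\ge c\,\varepsilon^{1/4}\ge\sqrt\varepsilon$, which suffices. The second claim follows from the first and Lemma 3.4.

For the third, suppose $\gamma^2\ge T^{-1/3}$. Then (1) holds for large $d$, and the loss can be made at least $T^{2/3}>2\ln d+1$. So the guarantee requires $c^22^{-48m/d^2}<T^{-1/3}$, which gives $m=\Omega(d^2\log T)$. Lemma 3.4 gives the upper bound. ∎

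For fixed $\varepsilon$, the growth $e^{\Omega(d)}$ in the first claim is also best possible. List an $\varepsilon/3$-net of the unit sphere with at most $(1+6/\varepsilon)^d$ points. Predict $w^\top X_tw$ with the current point $w$, and move to the next point after each $\varepsilon$-mistake. A point within $\varepsilon/3$ of $u$ is never abandoned. This algorithm uses $O(d\log(1/\varepsilon))$ bits and makes at most $(1+6/\varepsilon)^d$ $\varepsilon$-mistakes.

### 3.3 Relation to EG and to Bregman Projection

When all instances are diagonal, MEG reduces to EG. The family in Lemma 3.3 can then be replaced by the probability vectors whose entries are multiples of $1/\lceil d/\delta\rceil$. There are $O(1/\delta)^d$ of these, so the same mistake bound needs only $O(d\log(1/\varepsilon))$ bits. The gap between the size of $u$ and the memory needed to learn it therefore arises only with non-diagonal instances.

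Theorem 3.2 also limits methods that process one constraint at a time, as the Bregman projections in [19] do. Suppose a deterministic $m$-bit solver proposes a density matrix $W_t$ and receives a violated constraint $\operatorname{tr}(WC_t)\le0$, which it cannot read again later. Run it as an on-line algorithm with $\hat y_t=\operatorname{tr}(W_tX_t)$ and $C_t=\operatorname{sign}(\hat y_t-y_t)(X_t-y_tI)$. For $\gamma$ and $T$ as in (1), each of its first $T$ proposals can be made to violate a constraint by at least $\gamma$, although one rank-one matrix satisfies all the constraints with equality. Here the adversary chooses the violated constraint, which need not be the most violated one.

## 4 Exact Labels and Random Hyperplanes

We now prove Lemma 3.1. We first show that a random projection of a large set contains most of every short segment starting at some point. We apply this twice to show that a large set meets almost all hyperplanes near the origin. Finally we pass from vectors to matrices.

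### 4.1 Random Projections

The next proof combines two known techniques. One is the use of Plancherel's theorem to show that typical projections have smooth densities, as in Peres and Schlag [15]. The other is the use of Bernstein and Remez inequalities on band-limited functions, as in Kovrijkine [9]. Let $\Pi_V$ denote orthogonal projection onto $V$.

**Lemma 4.1** *Let $0<\kappa,\rho\le1$ and $1\le\ell\le N/4$. Let $K\subset B^N$ be compact with $\operatorname{vr}(K)\ge\rho$, and let $V$ be a uniformly random $\ell$-dimensional subspace. With probability at least $1-2^{-N}$, there is a point $x_0\in\Pi_VK$ such that, for every unit vector $\theta\in V$ and every $0<L\le2^{-28}\kappa^5\rho^2$,*
$$\operatorname{vol}\{s\in[0,L]:x_0+s\theta\notin\Pi_VK\}<\kappa L.\tag{3}$$

**Proof** Let $f$ be the uniform probability density on $K$ and $\hat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. Let $\phi(\xi)$ be the average of $|\hat f|^2$ over the sphere of radius $\xi$. By Plancherel's theorem and (F1),
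$$\int_0^\infty\xi^{N-1}\phi(\xi)\,d\xi=\frac{(2\pi)^N}{Nv_N\operatorname{vol}K}\le\Big(\frac{2N}\rho\Big)^N.\tag{4}$$
Put $A=2^{23}\kappa^{-4}\rho^{-2}$ and $\Omega=AN$, and define
$$H_V=(2\pi)^{-\ell}\int_{\omega\in V,\ |\omega|>\Omega}|\hat f(\omega)|\,d\omega.$$
A uniform direction in the random subspace $V$ is a uniform direction in $\mathbb R^N$. Polar coordinates, the Cauchy–Schwarz inequality and (4) therefore give
$$\mathbb EH_V\le\frac{\ell v_\ell}{(2\pi)^\ell}\int_\Omega^\infty\xi^{\ell-1}\sqrt{\phi(\xi)}\,d\xi\le\frac{\ell v_\ell}{(2\pi)^\ell}\Big(\frac{2N}\rho\Big)^{N/2}\Omega^{\ell-N/2}.$$
We have $\ell\le2^{N/4}$ and $(eN/\ell)^\ell\le(4e)^{N/4}$. So by (F1),
$$v_\ell\,\mathbb EH_V\le\ell\Big(\frac{eAN}\ell\Big)^\ell\Big(\frac2{\rho A}\Big)^{N/2}\le\Big(\frac{32e}{\rho^2A}\Big)^{N/4}\le\Big(\frac\kappa{16}\Big)^N.$$
Put $\delta=(\kappa/8)^N$. By Markov's inequality, $v_\ell H_V\le\delta$ with probability at least $1-2^{-N}$. Fix such a $V$.

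The projection of the measure $f\,dx$ onto $V$ has Fourier transform $\hat f|_V$, which is integrable. So it has a continuous density $p$, and $p$ vanishes outside the compact set $\Pi_VK$. Let $x_0$ maximize $p$. Since $p$ is supported in the unit ball of $V$, we have $p(x_0)\ge1/v_\ell$. In particular $x_0\in\Pi_VK$. By Fourier inversion, the real function
$$q(x)=(2\pi)^{-\ell}\int_{\omega\in V,\ |\omega|\le\Omega}\hat f(\omega)e^{i\langle\omega,x\rangle}d\omega$$
satisfies $|p-q|\le H_V\le\delta\,p(x_0)$ on $V$.

Given $\theta$ and $L$, let $Z$ be the set in (3), and put
$$g(s)=\frac{q(x_0+s\theta)}{(1+\delta)\,p(x_0)}.$$
Then $g$ is entire of exponential type at most $\Omega$. It satisfies $|g|\le1$ on $\mathbb R$, $g(0)\ge1/2$, and $|g|\le\delta$ on $Z$. Let $R$ be its Taylor polynomial of degree $N-1$ at zero. By (F5) and $AL\le\kappa/32$,
$$|g-R|\le\frac{(\Omega L)^N}{N!}\le(eAL)^N\le\delta\quad\text{on }[0,L].$$
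Thus $|R|\le2\delta$ on $Z$. If $Z$ had measure at least $\kappa L$, then (F6) would give
$$\tfrac12\le R(0)\le(4/\kappa)^N\cdot2\delta=2^{1-N},$$
which is false because $N\ge4$. ∎

### 4.2 Random Hyperplanes

The next lemma is a continuous relative of the forbidden intersection theorem of Frankl and Rödl [6], which was used for lower bounds on exact communication in [5]. Klartag and Regev [8] prove related estimates for random equators of the sphere. We need the set to have arbitrarily small volume radius while the exceptional probability stays exponentially small.

**Lemma 4.2** *Let $n\ge28$, and let $E\subset B^n$ be compact with $\operatorname{vr}(E)\ge\rho>0$. Put $\gamma=c_1\rho^2$ and fix $y\in[-\gamma,\gamma]$. For a uniform unit vector $a$,*
$$\Pr\big(\text{no }x\in E\text{ has }\langle a,x\rangle=y\big)\le11e^{-\gamma^2n/10}.$$

**Proof** Call $a$ *bad* if no such $x$ exists. The bad vectors form an open subset of the sphere. Put $\ell=\lfloor n/4\rfloor$ and $\mu=2^{-39}$, so that $c_1=2^{-29}\mu^{11}$.

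Generate $a$ by first choosing a random $\ell$-dimensional subspace $V$ and then a uniform unit vector in $V$. Apply Lemma 4.1 to $E$ with $\kappa=\mu^2$. Except with probability $2^{-n}$, it provides a point $x_0\in\Pi_VE$. Fix such $V$ and $x_0$. For $a\in V$ we have $\langle a,x\rangle=\langle a,\Pi_Vx\rangle$. Hence, if $a\in V$ is bad, no point of $\Pi_VE$ has inner product $y$ with $a$.

Write $x_0=|x_0|z$ with a unit vector $z\in V$, and decompose
$$a=\alpha z+\sqrt{1-\alpha^2}\,w.$$
Given $\alpha$, the vector $w$ is uniform on the unit sphere of $V\cap z^\perp$, a space of dimension $\ell-1$. Put $N=\ell-3\ge4$. We claim that
$$\Pr(a\text{ is bad}\mid\alpha)\le2^{-N}\qquad\text{whenever }|\alpha|\le\gamma.\tag{5}$$

Suppose (5) fails for some such $\alpha$. Then there is a compact set $S$ of vectors $w$, of probability at least $2^{-N}$, all of which make $a$ bad. Project $S$ onto a fixed $N$-dimensional subspace of $V\cap z^\perp$. By (F2), the image has volume radius at least $1/2$.

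Apply Lemma 4.1 to this image, with one-dimensional subspaces and with both $\kappa$ and the volume radius bound equal to $1/2$. We obtain a unit vector $\theta\in V\cap z^\perp$ such that $\{\langle w,\theta\rangle:w\in S\}$ covers at least half of an interval of length $2^{-35}$. Since $\sqrt{1-\alpha^2}\ge1/2$, the compact set
$$Y=\{\langle a,\theta\rangle:w\in S\}\subset[-1,1]$$
has measure at least $2^{-37}=4\mu$. Replacing $\theta$ by $-\theta$ if necessary, $Y_+=Y\cap[\mu,1]$ has measure at least $\mu$.

Put $\beta=y-\alpha|x_0|$, so that $|\beta|\le2\gamma$. We have $\beta\ne0$, since otherwise $\langle a,x_0\rangle=y$ and no $a$ with this $\alpha$ would be bad. Each $h\in Y_+$ equals $\langle a,\theta\rangle$ for a bad $a$ with this $\alpha$, and then
$$\Big\langle a,\ x_0+\frac\beta h\,\theta\Big\rangle=\alpha|x_0|+\beta=y.$$
So $x_0+(\beta/h)\theta\notin\Pi_VE$ for every $h\in Y_+$.

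The numbers $s=|\beta|/h$ with $h\in Y_+$ lie in $[0,L]$, where $L=|\beta|/\mu$. They form a set of measure
$$\int_{Y_+}\frac{|\beta|}{h^2}\,dh\ge|\beta|\mu=\kappa L.$$
Moreover $L\le2\gamma/\mu=2^{-28}\kappa^5\rho^2$. This contradicts (3) for the direction $\operatorname{sign}(\beta)\theta$, and (5) is proved.

By (5) and (F2), the probability that $a$ is bad is at most
$$2^{-n}+2e^{-\gamma^2\ell/2}+2^{3-\ell}\le11e^{-\gamma^2\ell/2}.$$
Finally, $\ell\ge n/5$. ∎

### 4.3 From Vectors to Matrices

**Proof of Lemma 3.1** For a unit vector $b$, the set $\mathcal Ab=\{Mb:M\in\mathcal A\}$ is a compact subset of $B^n$. Call $b$ *thin* if $\operatorname{vr}(\mathcal Ab)<\rho^2/4$. If $b$ is not thin, Lemma 4.2 applies to $\mathcal Ab$ with $c_1(\rho^2/4)^2=\gamma$. It bounds the probability of failure over $a$ by $11e^{-\gamma^2n/10}$. It remains to show that the thin vectors lie in a set of probability at most $2^{-k/2}$.

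Choose a maximal sequence $b_1,\dots,b_j$ of thin vectors, each at distance at least $1/4$ from the span of its predecessors. Let $F$ be their span, and let $b_{j+1},\dots,b_k$ be an orthonormal basis of $F^\perp$. Then $|\det(b_1,\dots,b_k)|\ge4^{-j}$.

The linear map $M\mapsto(Mb_1,\dots,Mb_k)$ multiplies volumes by $|\det(b_1,\dots,b_k)|^n$, and it maps $\mathcal A$ into $\mathcal Ab_1\times\dots\times\mathcal Ab_k$. Hence
$$4^{-jn}\rho^{nk}v_n^k\le(\rho^2/4)^{jn}v_n^k.$$
Thus $\rho^k\le\rho^{2j}$, and so $j\le k/2$.

By maximality, every thin vector is at distance less than $1/4$ from $F$. Write $b=g/|g|$ with $g$ standard normal, and let $g_F$ and $g_\perp$ be the components of $g$ in $F$ and $F^\perp$. Then
$$\begin{aligned}\Pr\big(\operatorname{dist}(b,F)<\tfrac14\big)&=\Pr\big(15|g_\perp|^2<|g_F|^2\big)\le\mathbb E\exp\frac{|g_F|^2-15|g_\perp|^2}4\\&=2^{j/2}\Big(\frac2{17}\Big)^{(k-j)/2}\le\Big(\frac4{17}\Big)^{k/4}\le2^{-k/2}.\end{aligned}$$
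This completes the proof. ∎

## 5 Conclusion

We showed that the memory of MEG, after rounding, is optimal up to a constant factor among deterministic algorithms, for large $d$ and accuracies between $d^{-1/2}$ and a small constant. This holds even when the target has rank one and every label is exact. At fixed accuracy, cutting the memory by a large enough constant factor raises the number of mistakes from logarithmic to exponential in $d$. Our argument needs instances of large rank and does not cover private randomness. In particular, it gives no bound for the rank-one distance measurements in the experiments of [19].

## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

[2] S. Artstein-Avidan, A. Giannopoulos and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[3] R. P. Boas. *Entire Functions*. Academic Press, 1954.

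[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] H. Buhrman, R. Cleve and A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

[6] P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[7] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132, 1997.

[8] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[9] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 2001.

[10] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[11] M. Meyer, S. Adhikary, N. Guo and P. Rebentrost. Online learning of pure states is as hard as mixed states. arXiv:2502.00823, 2025.

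[12] Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

[13] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[14] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

[15] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102, 2000.

[16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[17] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[18] V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

[19] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *NIPS*, 2004; full version in *JMLR* 6, 2005.

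[20] D. P. Woodruff, F. Zhang and S. Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709, 2023.

[21] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
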